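\documentclass[aps,pra,11pt,onecolumn,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}

\title{A single operator equation for R\'enyi minimum change principles in both orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A minimum change principle selects the reverse process closest to a given forward process. Liu and Wilde solved this problem for preparation channels and one ordering of the quantum relative entropy, by reducing it to an equation for one Hermitian operator. We show that their equation belongs to a two-parameter family that solves the many-copy problem for every positive definite forward process. The family covers all $\alpha$-$z$ R\'enyi divergences obeying data processing when the forward process is the first argument, and all those of order at most one when it is the second. The minimum change is generally not additive, yet we determine it for $n$ copies up to a bounded term. The linear term is a single-letter dual value, and a logarithmic term occurs only under an explicit commutation condition. We give the unique optimal reversal on two additive lines of parameters, and elsewhere an explicit reversal that is optimal up to $O(\ln n)$. As an application, we obtain single-letter Hoeffding and Chernoff exponents for distinguishing the forward process from all collective reversals. The Stein exponent of this task is the minimum change found by Liu and Wilde.
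\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}

Among all joint distributions with a prescribed output marginal, the one closest to a given input--output distribution is obtained from Bayes' rule. This is true for any of the usual divergences and for either order of their arguments. Bai, Buscemi, and Scarani~\cite{BBS} formulated the corresponding quantum problem, solved it for the fidelity, and asked what other divergences would give. Their solution was later derived from Bures projections~\cite{AT}. When the forward channel is a measurement, many divergences select the same reversal~\cite{KTB}.

Liu and Wilde~\cite{LW} treated forward channels that prepare a state $\rho_x$ with prior probability $p(x)$. Write $\sigma_x=p(x)\rho_x$, and let $\tau$ be the reference state of the reverse process. Their Theorem~1 shows that the relative entropy $D(Q_{\rm rev}\|Q_{\rm fwd})$ between the reverse and forward processes is minimized by the measurement with operators $\tau^{-1/2}e^{\ln\sigma_x-A}\tau^{-1/2}$, where $A$ is the unique Hermitian solution of
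\begin{equation}
\sum_x e^{\ln\sigma_x-A}=\tau. \label{eq:LW}
\end{equation}
They also proved that this minimum is additive. They found no comparable description for $D(Q_{\rm fwd}\|Q_{\rm rev})$, and they left open an interpretation of their minimum in hypothesis testing.

The same optimization occurs in generalizations of Uhlmann's theorem. Suppose that the forward process is the first argument of a sandwiched R\'enyi divergence. Then the regularized minimum equals the divergence between the output marginals, as shown by Metger \emph{et al.}~\cite{MFSR} for orders above one and by Mazzola, Sutter, and Renner~\cite{MSR} for orders in $[1/2,1]$. Fang, Fawzi, and Fawzi~\cite{FFF} proved single-copy identities of this kind for measured divergences. For the Petz divergence, which controls error exponents, the minimum need not equal the divergence between the marginals even after regularization (see Corollary~\ref{cor:singular}). The general theory of composite hypothesis testing expresses those exponents by regularized formulas~\cite{FH}.

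\subsection{Summary of contributions}

Our main result (Theorem~\ref{thm:main}) concerns an arbitrary positive definite forward state $Q$ and the $\alpha$-$z$ R\'enyi divergences~\cite{AD}. With $p=\alpha/z$ and $q=(1-\alpha)/z$, the role of~\eqref{eq:LW} is taken by
\begin{equation}
\Tr_X\!\left[\big(G^{-1/2}Q^qG^{-1/2}\big)^{1/q}\right]=\big(G^{1/2}\tau^pG^{1/2}\big)^{1/p},
\qquad G=e^{\alpha(1-\alpha)A/z}. \label{eq:intro}
\end{equation}
This equation has a unique Hermitian solution $A^\star$, which optimizes an unconstrained dual problem. Its limit as $\alpha\to1$ is~\eqref{eq:LW}, and its limit as $\alpha\to0$ governs the opposite ordering of the relative entropy.

If $|p|=1$, the dual value is exactly the minimum change, the minimum is additive, and $A^\star$ gives the unique optimal reversal. This part contains the solutions of~\cite{BBS} and~\cite{LW}.

The harder case is $|p|<1$. It includes the Petz divergences of order below one and $D(Q_{\rm fwd}\|Q_{\rm rev})$. Here collective reversals can outperform product ones, but the single-copy dual value is still the exact rate of the minimum change. We construct a reversal attaining this rate, with an explicit bound for every $n$, and we identify the next term. That term is $\frac{\ln n}{2(1-\alpha)}+O(1)$ when $A^\star$ commutes with $\tau$ but not with $Q$, and it is bounded otherwise. We are not aware of an earlier single-letter formula for the rate when $|p|<1$ and $q\neq1$. For $q=1$, the theorem sharpens the regularized Uhlmann theorems of~\cite{MFSR,MSR} to constant precision.

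Finally, Theorem~\ref{thm:test} gives single-letter Hoeffding, Chernoff, and Stein exponents for testing the forward process against all collective reversals. This supplies an operational interpretation of the kind anticipated in~\cite{LW}.

\subsection{Paper organization}

Section~\ref{sec:main} defines the minimum change principles and states Theorem~\ref{thm:main}. Section~\ref{sec:special} works out special cases, and Section~\ref{sec:qit} treats additivity and hypothesis testing. Section~\ref{sec:conc} lists what remains open. The longer proofs are in the appendices, which begin with the published results that we use.

\section{Minimum change principles for quantum channels}\label{sec:main}

All systems are finite dimensional, and tensor factors of the identity are suppressed. For $s>0$ we write $\|M\|_s=(\Tr|M|^s)^{1/s}$. A bold symbol denotes an $n$th tensor power, as in $\bm\tau=\tau^{\otimes n}$.

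\subsection{Forward process}

Let $\mathcal E$ be a channel with $d$-dimensional output $B$, and let $X$ be a copy of its input. Following~\cite{BBS}, a prior state $\pi$ and the Choi operator $\Gamma^{\mathcal E}$ on $BX$ define the forward state and its output marginal,
\begin{equation}
Q\equiv Q_{\rm fwd}\coloneqq(\pi^T_X)^{1/2}\,\Gamma^{\mathcal E}\,(\pi^T_X)^{1/2},\qquad \sigma\coloneqq\Tr_XQ .
\end{equation}
The setting of~\cite{LW} is $Q=\sum_x\sigma_x\otimes|x\rangle\!\langle x|$ with all $\sigma_x>0$.

\subsection{Reverse process}

Fix a state $\tau>0$ on $B$. A reverse channel $\mathcal R$ is represented by $Q_{\rm rev}=\tau^{1/2}(\Gamma^{\mathcal R})^T\tau^{1/2}$. This is a bijection between reverse channels and states on $BX$ with marginal $\tau$. Channels that reverse $n$ copies collectively therefore correspond to the compact convex set
\begin{equation}
\cC_n\coloneqq\{\rho\geq0\text{ on }B^nX^n:\ \Tr_{X^n}\rho=\bm\tau\}.
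\end{equation}

\subsection{Minimum change principles based on R\'enyi divergences}

For $\alpha\notin\{0,1\}$ and $z>0$, set
\begin{equation}
p\coloneqq\frac{\alpha}{z},\qquad q\coloneqq\frac{1-\alpha}{z},\qquad
\cF(\rho\|Q)\coloneqq\Tr\big[(\rho^{p/2}Q^q\rho^{p/2})^z\big].
\end{equation}
For $\alpha>0$, the $\alpha$-$z$ R\'enyi divergence is $D_{\alpha,z}=\frac1{\alpha-1}\ln\cF$. It is the Petz divergence at $z=1$ and the sandwiched divergence $\widetilde D_\alpha$ at $z=\alpha$. To treat both orderings at once, we allow negative $\alpha$ and measure change by
\begin{equation}
J(\rho\|Q)\coloneqq\frac{\ln\cF(\rho\|Q)}{\alpha(\alpha-1)} .
\end{equation}
Thus $J(\rho\|Q)=\frac1\alpha D_{\alpha,z}(\rho\|Q)$ for $\alpha>0$, and $J(\rho\|Q)=\frac1{1-\alpha}D_{1-\alpha,z}(Q\|\rho)$ for $\alpha<1$. At the two excluded values we put $z=1$ and take limits, so that $J=D(\rho\|Q)$ at $\alpha=1$ and $J=D(Q\|\rho)$ at $\alpha=0$. If $\alpha\leq0$, $Q>0$, and $\rho$ is singular, then $J=+\infty$.

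We call $(\alpha,z)$ \emph{admissible} in the following three cases:
\begin{equation}
\alpha\in\{0,1\},\ z=1;\qquad\quad 0<\alpha<1,\ p,q\in(0,1];\qquad\quad \alpha<0,\ p\in[-1,0),\ q\in[1,2].
\end{equation}
By Zhang's theorem~\cite{Zhang}, the last two cases are exactly the parameters with $\alpha<1$ and $\alpha\neq0$ for which $J$ obeys data processing. The $n$-copy minimum change is
\begin{equation}
J_n\coloneqq\min_{\rho\in\cC_n}J(\rho\|\bm Q).
\end{equation}

For Hermitian $A$ on $B$, put $G=e^{\alpha(1-\alpha)A/z}$. For $\alpha\notin\{0,1\}$, define
\begin{equation}
V_A\coloneqq(G^{1/2}\tau^pG^{1/2})^{1/p},\quad W_A\coloneqq(G^{-1/2}Q^qG^{-1/2})^{1/q},\quad
f(A)\coloneqq\alpha\Tr V_A+(1-\alpha)\Tr W_A .
\end{equation}
The function $f$ is the objective in the variational formulas for $\cF$ of~\cite{FL,Zhang}, with the variable confined to $B$ and the reverse state replaced by its marginal. The \emph{dual value} is
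\begin{equation}
E\coloneqq\frac{\ln\Phi}{\alpha(\alpha-1)},\qquad
\Phi\coloneqq\begin{cases}\inf_Af(A),&0<\alpha<1,\\ \sup_Af(A),&\alpha<0.\end{cases}\label{eq:dual}
\end{equation}
At the two relative entropies we use the limiting expressions
\begin{align}
\alpha=1:&\quad V_A=\tau,\quad W_A=e^{\ln Q-A},\quad E=E_1\coloneqq1-\inf_A\big\{\Tr[A\tau]+\Tr W_A\big\},\label{eq:dual1}\\
\alpha=0:&\quad V_A=e^{\ln\tau+A},\quad W_A=Q,\quad E=E_0\coloneqq D(\sigma\|\tau).
\end{align}
In every case, the operator equation is
\begin{equation}
\Tr_XW_A=V_A. \label{eq:master}
\end{equation}

The reversals are built from a solution of~\eqref{eq:master}. Let $G,V,W$ be evaluated at that solution. Define a unitary $U$, a tilted forward state $\omega$, and its marginal $\eta$ by
\begin{equation}
U\coloneqq\tau^{p/2}G^{1/2}V^{-p/2},\qquad\omega\coloneqq\frac{UWU^\dagger}{\Tr W},\qquad\eta\coloneqq\Tr_X\omega. \label{eq:tilt}
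\end{equation}
Let $\bm\tau=\sum_jt_jP_j$ and $\bm\eta=\sum_ku_k\Pi_k$ be spectral decompositions, and set
\begin{equation}
\rho^\star\coloneqq\tau^{1/2}\eta^{-1/2}\omega\,\eta^{-1/2}\tau^{1/2},\qquad
\hat\rho_n\coloneqq\int_0^\infty L_\gamma\,\bm\omega\,L_\gamma^\dagger\,d\gamma,\qquad
L_\gamma\coloneqq\sum_{j,k:\ t_j>\gamma u_k}P_j\Pi_k. \label{eq:reversals}
\end{equation}
Finally, let $\ell\coloneqq\ln(\kappa(\tau)\kappa(\eta))$, where $\kappa$ is the ratio of the largest to the smallest eigenvalue.

\begin{thm}\label{thm:main}
Let $Q$ and $\tau$ be positive definite states, and let $(\alpha,z)$ be admissible.
\begin{enumerate}
\item Equation~\eqref{eq:master} has exactly one Hermitian solution $A^\star$. For $\alpha\neq0$, it is the unique optimizer of the dual problem in~\eqref{eq:dual} or~\eqref{eq:dual1}.
\item If $|p|=1$, then $J_n=nE$ for every $n$, and $(\rho^\star)^{\otimes n}$ is the unique minimizer.
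\item If $|p|<1$, then $\hat\rho_n\in\cC_n$ for every $n$, and
\begin{equation}
nE\ \leq\ J_n\ \leq\ J(\hat\rho_n\|\bm Q)\ \leq\ nE+\frac1{1-\alpha}\ln\frac{50\,(1+\ell\sqrt n)}{1-|p|}. \label{eq:finite}
\end{equation}
\item If $|p|<1$, then as $n\to\infty$,
\begin{equation}
J_n=nE+\frac{\chi}{2(1-\alpha)}\ln n+O(1),\qquad
\chi\coloneqq\begin{cases}1,&[A^\star,\tau]=0\text{ and }[A^\star,Q]\neq0,\\0,&\text{otherwise.}\end{cases}\label{eq:second}
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Parts 1--3 are proved in Appendix~\ref{app:main}, and part 4 in Appendix~\ref{app:second}.
\end{proof}

The state $\rho^\star$ is the Petz reversal of the tilted process $\omega$. The state $\hat\rho_n$ is an average of rotated versions of $(\rho^\star)^{\otimes n}$: the Fourier transform of the Cauchy density gives
\begin{equation}
\hat\rho_n=\int_{\mathbb R}\frac{2\,dt}{\pi(1+4t^2)}\,\big(\tau^{\frac12+it}\eta^{-\frac12-it}\,\omega\,\eta^{-\frac12+it}\tau^{\frac12-it}\big)^{\otimes n}.
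\end{equation}
Averages of rotated Petz maps are familiar from recoverability~\cite{JRSWW,SBT}, and an explicit asymptotic optimizer for $\alpha=0$ appears in~\cite{MSR}.

\section{Special cases of Theorem~\ref{thm:main}}\label{sec:special}

Except in Corollary~\ref{cor:singular}, the hypotheses of Theorem~\ref{thm:main} remain in force.

\subsection{Pretty good and softmin thermal measurements}

\begin{cor}\label{cor:meas}
Let $Q=\sum_x\sigma_x\otimes|x\rangle\!\langle x|$. Then $J_n$ is also the minimum over measurements on $B^n$, and $\omega=\sum_x\omega_x\otimes|x\rangle\!\langle x|$. If $|p|=1$, the unique optimal single-copy measurement is
\begin{equation}
M_x^\star=\eta^{-1/2}\omega_x\eta^{-1/2}. \label{eq:meas}
\end{equation}
If $|p|<1$, the upper bound in~\eqref{eq:finite} is met by the measurement
\begin{equation}
\widehat M_{x_1\cdots x_n}=\int_0^\infty\bm\tau^{-1/2}L_\gamma(\omega_{x_1}\otimes\cdots\otimes\omega_{x_n})L_\gamma^\dagger\bm\tau^{-1/2}\,d\gamma .
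\end{equation}
\end{cor}

\begin{proof}
Dephasing $X^n$ fixes $\bm Q$, turns a reverse channel into a measurement, and cannot increase $J$. The operations in~\eqref{eq:tilt} and~\eqref{eq:reversals} preserve the block structure in $x$.
\end{proof}

At $\alpha=1$ we have $\eta=\tau$ and $\omega_x=e^{\ln\sigma_x-A^\star}$, which recovers~\cite[Theorem~1]{LW}. For $\tau=I/d$ and $z=\alpha\in[1/2,1)$, Eq.~\eqref{eq:meas} reads
\begin{equation}
M_x^\star=d\,G^{-1/2}\big(G^{-1/2}\sigma_x^{q}G^{-1/2}\big)^{1/q}G^{-1/2},\qquad q=\frac{1-\alpha}{\alpha},
\end{equation}
where $G>0$ is determined by $\sum_xM^\star_x=I$. With this one reference state, the optimizer is the pretty good measurement at $\alpha=1/2$ and the softmin thermal measurement of~\cite{LW} at $\alpha=1$.

\subsection{The opposite ordering and Uhlmann's theorem}

\begin{cor}\label{cor:uhlmann}
For every $\beta\in(1/2,\infty)$, with $\widetilde D_1=D$,
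\begin{equation}
\min_{\rho\in\cC_n}\widetilde D_\beta(\bm Q\|\rho)=n\widetilde D_\beta(\sigma\|\tau)+\frac\chi2\ln n+O(1).
\end{equation}
Here $\chi=1$ if $[\sigma,\tau]=0$ and $[Q,\sigma\tau^{-1}]\neq0$, and $\chi=0$ otherwise.
\end{cor}

\begin{proof}
Take $z=1-\alpha=\beta$, so that $q=1$ and $|p|<1$. Then $\Tr_XW_A=G^{-1/2}\sigma G^{-1/2}$, so $E$ depends on $Q$ only through $\sigma$. Applying~\eqref{eq:finite} with trivial $X$ gives $E=J(\tau\|\sigma)$. If $[A^\star,\tau]=0$, then~\eqref{eq:master} becomes $\sigma=e^{A^\star}\tau$. Conversely, if $[\sigma,\tau]=0$, then $\ln\sigma-\ln\tau$ solves~\eqref{eq:master}. The claim now follows from~\eqref{eq:second}.
\end{proof}

The case $\beta=1$ is the alternative principle discussed in~\cite[Appendix~A]{LW}.

\subsection{Singular and pure forward states}

\begin{cor}\label{cor:singular}
Let $(\alpha,z)$ be admissible with $0<\alpha<1$, let $\tau>0$, and let $Q$ be a state of any rank. Then $J_n=nE+O(\ln n)$, with $E$ given by~\eqref{eq:dual}. If $Q$ is pure, as it is for an isometric forward channel, then
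\begin{equation}
\Phi=\big\|\tau^{p/2}\sigma\tau^{p/2}\big\|_{1/(1+p)}^{z}. \label{eq:pure}
\end{equation}
\end{cor}

\begin{proof}
See Appendix~\ref{app:singular}.
\end{proof}

For comparison, $\cF(\tau\|\sigma)=\Tr[\tau^\alpha\sigma^{1-\alpha}]$ at $z=1$, which differs from~\eqref{eq:pure} already for commuting $\sigma$ and $\tau$.

\section{Connections to quantum information theory}\label{sec:qit}

\subsection{Additivity and its failure}

\begin{cor}
The dual value $E$ is additive under tensor products of positive definite pairs $(Q,\tau)$. Hence $J_1$ is additive if $|p|=1$. In contrast, suppose that $|p|<1$, $\tau=I/d$, and $[Q,\sigma]\neq0$. Then $\chi=1$ and $J_1>E$, so product reversals miss $J_n$ by an amount linear in $n$.
\end{cor}

\begin{proof}
The operator $A_1^\star\otimes I+I\otimes A_2^\star$ solves~\eqref{eq:master} for the product pair, and the corresponding $V$ and $W$ factorize. Additivity follows from $\Phi=\Tr V$, $E_1=-\Tr[A^\star\tau]$, and the definition of $E_0$. If $\tau=I/d$ and $[A^\star,Q]=0$, then~\eqref{eq:master} gives $\sigma=e^{A^\star}/d$, which commutes with $Q$. So $[Q,\sigma]\neq0$ forces $\chi=1$. Then $J_n-nE\to\infty$, and $J_n\leq nJ_1$ implies $J_1>E$.
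\end{proof}

\subsection{Testing the forward process against all reverse processes}

Suppose that $B^nX^n$ is either in the state $\bm Q$ or in an unknown state of $\cC_n$. A test $0\leq T\leq I$ that accepts the second hypothesis has error probabilities
\begin{equation}
e_{\rm f}(T)\coloneqq\Tr[T\bm Q],\qquad e_{\rm r}(T)\coloneqq\max_{\rho\in\cC_n}\Tr[(I-T)\rho].
\end{equation}
Let $\beta_n(\varepsilon)\coloneqq\min\{e_{\rm f}(T):e_{\rm r}(T)\leq\varepsilon\}$. For $0<\alpha<1$, let $\psi(\alpha)$ be the value of $\ln\Phi$ at $z=1$. Optimizing over the scale of $G$ gives
\begin{equation}
\psi(\alpha)=\min_{G>0}\ \ln\Big(\big\|G^{1/2}\tau^\alpha G^{1/2}\big\|_{1/\alpha}\,\big\|G^{-1/2}Q^{1-\alpha}G^{-1/2}\big\|_{1/(1-\alpha)}\Big).
\end{equation}

\begin{thm}\label{thm:test}
Let $Q,\tau>0$. For all $R>0$ and $\varepsilon\in(0,1)$,
\begin{align}
\lim_{n\to\infty}-\tfrac1n\ln\beta_n(e^{-nR})&=h(R)\coloneqq\sup_{0<\alpha<1}\frac{-\psi(\alpha)-\alpha R}{1-\alpha},\label{eq:hoeff}\\
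\lim_{n\to\infty}-\tfrac1n\ln\min_T\{e_{\rm f}(T)+e_{\rm r}(T)\}&=-\inf_{0<\alpha<1}\psi(\alpha),\label{eq:chern}\\
\lim_{n\to\infty}-\tfrac1n\ln\beta_n(\varepsilon)&=E_1=\min_{\rho\in\cC_1}D(\rho\|Q).\label{eq:stein}
\end{align}
\end{thm}

\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

The curve $h$ decreases from $E_1$ at $R=0$ to zero at $R=E_0$. The two orderings of the relative entropy considered in~\cite{LW} thus describe the two ends of one error tradeoff. Equation~\eqref{eq:stein} can also be deduced from additivity and the generalized equipartition property of~\cite{FFFAEP}. Equations~\eqref{eq:hoeff} and~\eqref{eq:chern} rely on the nonadditive part of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conc}

One equation for a Hermitian operator on the output system determines the $n$-copy minimum change up to a constant, throughout the admissible range. The same equation yields explicit reversals and the error exponents for telling the forward process from its reversals.

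Two questions are not settled here. First, for $|p|<1$ we have not found the exact minimizer at fixed $n$ in general. In particular, for a single copy of $D(Q_{\rm fwd}\|Q_{\rm rev})$ we obtain only the bounds in~\eqref{eq:finite}. Second, our argument does not cover $D_{\alpha,z}(Q_{\rm rev}\|Q_{\rm fwd})$ with $\alpha>1$. That range is relevant to the strong converse exponent associated with~\eqref{eq:stein}.

\appendix

\section{Matrix inequalities}\label{app:tools}

We use H\"older's inequality $\|MN\|_c\leq\|M\|_a\|N\|_b$, valid for $a,b,c\in(0,\infty]$ with $1/c=1/a+1/b$. We also use that $M\mapsto\Tr g(M)$ inherits convexity and strict convexity from $g$~\cite{Carlen}, and that it has a positive definite Hessian when $g''>0$. Three further results are needed.

\emph{Epstein's theorem}~\cite{Epstein}. For $0<r\leq1$ and any $K$, the map $\rho\mapsto\Tr[(K^\dagger\rho^rK)^{1/r}]$ is concave on $\rho\geq0$. If $K$ acts on $B$ alone, averaging $\rho$ over unitaries on $X$ therefore gives
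\begin{equation}
\|\rho^{r/2}K\|_{2/r}\leq\|(\Tr_X\rho)^{r/2}K\|_{2/r}. \label{eq:epstein}
\end{equation}

\emph{The three-lines theorem for Schatten norms}~\cite{Beigi}. Let $Z(w)$ be matrix valued, bounded, and holomorphic on the strip $0\leq\operatorname{Re}w\leq1$. If $s_0,s_1\in[1,\infty]$, $0<r<1$, and $1/s=(1-r)/s_0+r/s_1$, then
\begin{equation}
\|Z(r)\|_s\leq\sup_t\|Z(it)\|_{s_0}^{1-r}\ \sup_t\|Z(1+it)\|_{s_1}^{r}. \label{eq:three}
\end{equation}

\emph{The multivariate Araki--Lieb--Thirring inequality}~\cite{SBT}. For positive definite $Y,H,T$ and $0<r<1$,
\begin{equation}
\ln\|Y^{r/2}H^{r/2}T^{r/2}\|_{2/r}^{2/r}\leq\int_{\mathbb R}b_r(t)\ln\Tr\big[YH^{(1+it)/2}TH^{(1-it)/2}\big]\,dt, \label{eq:SBT}
\end{equation}
where $b_r(t)=\frac{\sin\pi r}{2r(\cosh\pi t+\cos\pi r)}$ is a probability density.

\section{Proof of Theorem~\ref{thm:main}, parts 1--3}\label{app:main}

\subsection{The dual problem}

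For $\alpha=0$, Eq.~\eqref{eq:master} says that $A=\ln\sigma-\ln\tau$.

The case $\alpha=1$ is the usual argument for an information projection~\cite{Csiszar,LW}. The function $\Tr[A\tau]+\Tr e^{\ln Q-A}$ is strictly convex. If $A=\sum_ia_i|i\rangle\!\langle i|$, the function is at least $\sum_i(a_i\langle i|\tau|i\rangle+\lambda_{\min}(Q)e^{-a_i})$, so it diverges as $\|A\|_\infty\to\infty$. Its gradient is $\tau-\Tr_XW_A$. This proves part 1, together with $\omega=W=\rho^\star$ and $E_1=-\Tr[A^\star\tau]$. Every $\rho\in\cC_n$ then satisfies $D(\rho\|\bm Q)=D(\rho\|\bm\omega)+nE_1$, which proves part 2 at $\alpha=1$. For the rest of the proof of Theorem~\ref{thm:main}, assume $\alpha<1$.

Let $\alpha\neq0$. The map $A\mapsto G$ is a bijection onto the positive definite operators. Replace $G$ by $G^{1/2}(I+tO)G^{1/2}$, with $O$ Hermitian. The derivative of $f$ at $t=0$ is
\begin{equation}
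\frac\alpha p\Tr[V_AO]-\frac{1-\alpha}q\Tr[W_AO]=z\Tr[(V_A-\Tr_XW_A)O].
\end{equation}
So the solutions of~\eqref{eq:master} are the stationary points of $f$.

If $0<\alpha<1$, then
\begin{equation}
f=\alpha\Tr\big[(\tau^{p/2}G\tau^{p/2})^{1/p}\big]+(1-\alpha)\Tr\big[(Q^{-q/2}GQ^{-q/2})^{-1/q}\big]. \label{eq:fconvex}
\end{equation}
The first term is convex in $G$, and the second has a positive definite Hessian. The sum diverges when $G$ becomes singular or unbounded. Hence $f$ has exactly one stationary point, and it is the minimizer.

If $\alpha<0$, put $Y=G^{-1}$ and $r=-p$. Then
\begin{equation}
f=(1-\alpha)\Tr\big[(Q^{q/2}YQ^{q/2})^{1/q}\big]-|\alpha|\Tr\big[(\tau^{r/2}Y\tau^{r/2})^{1/r}\big].
\end{equation}
We have $r\leq1\leq q$ and $q-r=1/z>0$. So $f$ is continuous and strictly concave on $Y\geq0$, and it tends to $-\infty$ at infinity. It remains to show that a singular $Y$ cannot be the maximizer. If $q>1$, adding $tI$ to a singular $Y$ raises the first trace by at least $ct^{1/q}$, with $c>0$, and the second by $O(t)$. If $q=1$, then $r<1$. In this case we add $t\,\tau^{-r/2}|v\rangle\!\langle v|\tau^{-r/2}$, where $v$ is a unit vector in the kernel of $\tau^{r/2}Y\tau^{r/2}$. The first trace rises by $ct$, with $c>0$, and the second by $t^{1/r}$. In both cases $f$ increases for small $t>0$. This completes part 1 and shows that $\Phi=\Tr V=\Tr W>0$.

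\subsection{Reduction to one Schatten norm}

Put $K_s\coloneqq\bm\tau^{s/2}\bm\eta^{-s/2}$, and note that $K_{-s}^\dagger K_s=I$. For $\alpha\neq0$, Eqs.~\eqref{eq:master} and~\eqref{eq:tilt} give $\Phi\eta=UVU^\dagger$. Therefore $G^{1/2}=\tau^{-p/2}(\Phi\eta)^{p/2}U$, and
\begin{equation}
Q^q=G^{1/2}W^qG^{1/2}=\Phi^{1/z}\,\tau^{-p/2}\eta^{p/2}\omega^q\eta^{p/2}\tau^{-p/2}.
\end{equation}
Substituting this into $\cF$, we obtain
\begin{equation}
J(\rho\|\bm Q)=nE+\frac{\Delta(\rho)}{1-\alpha},\qquad
\Delta(\rho)\coloneqq-\frac2p\ln\big\|\rho^{p/2}K_{-p}\,\bm\omega^{q/2}\big\|_{2/(p+q)}. \label{eq:excess}
\end{equation}
For $\alpha=0$ we have $\omega=Q$ and $\eta=\sigma$, and the first identity holds with $\Delta(\rho)\coloneqq D(\bm\omega\|\rho)-nD(\eta\|\tau)$.

For $\rho>0$ and $0<r\leq1$, define
\begin{equation}
S_r(\rho)\coloneqq\big\|\rho^{-r/2}K_r\,\bm\omega^{1/2}\big\|_{2/(1-r)}^2,\qquad\Theta_r(\rho)\coloneqq\frac1r\ln S_r(\rho).
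\end{equation}
Differentiating $S_r$ at $r=0$ gives
\begin{equation}
\Theta_0(\rho)\coloneqq\lim_{r\downarrow0}\Theta_r(\rho)=\Tr[\bm\omega(\ln\bm\omega-\ln\rho+\ln\bm\tau-\ln\bm\eta)]=D(\bm\omega\|\rho)-nD(\eta\|\tau). \label{eq:theta0}
\end{equation}

\begin{lem}\label{lem:reduce}
Every $\rho\in\cC_n$ satisfies $\Delta(\rho)\geq0$. If also $\rho>0$, then $\Delta(\rho)\leq\Theta_{|p|}(\rho)$.
\end{lem}

\begin{proof}
For $\alpha=0$, use data processing and~\eqref{eq:theta0}. Otherwise put $r=|p|$, and let $N$ be the norm in~\eqref{eq:excess}. Equation~\eqref{eq:epstein} and H\"older's inequality give, respectively,
\begin{align}
\|\rho^{r/2}K_{-r}\|_{2/r}&\leq\|\bm\eta^{r/2}\|_{2/r}=1,\label{eq:b1}\\
\|\rho^{-r/2}K_r\bm\omega^{s/2}\|_{2/(s-r)}&\leq S_r(\rho)^{1/2}\qquad(s\geq1).\label{eq:b2}
\end{align}

Suppose that $p=r$. Then $N\leq\|\rho^{r/2}K_{-r}\|_{2/r}\|\bm\omega^{q/2}\|_{2/q}\leq1$. Since $q\leq1$, we may take $s=2-q$ in~\eqref{eq:b2}, and so
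\begin{equation}
1=\Tr\big[(\rho^{r/2}K_{-r}\bm\omega^{q/2})^\dagger\,\rho^{-r/2}K_r\bm\omega^{1-q/2}\big]\leq N\,S_r(\rho)^{1/2}.
\end{equation}

Suppose that $p=-r$, in which case we may assume $\rho>0$. The factorization
\begin{equation}
\bm\omega^{q/2}=(\rho^{r/2}K_{-r})^\dagger\,\rho^{-r/2}K_r\bm\omega^{q/2}
\end{equation}
and~\eqref{eq:b1} give $1=\|\bm\omega^{q/2}\|_{2/q}\leq N$. Since $q\geq1$, taking $s=q$ in~\eqref{eq:b2} gives $N\leq S_r(\rho)^{1/2}$. In each case, the two bounds on $N$ are the two claims.
\end{proof}

Let $|p|=1$. The state $\rho=(\rho^\star)^{\otimes n}=K_1\bm\omega K_1^\dagger$ lies in $\cC_n$ and has $S_1(\rho)=1$. Thus $J_n=nE$, and $\rho$ is optimal. For $p=1$, minimizing $J$ amounts to maximizing the strictly concave function $\Tr[(\bm Q^{q/2}\rho\,\bm Q^{q/2})^\alpha]$. For $p=-1$, it amounts to minimizing the strictly convex function $\Tr[(\bm Q^{-q/2}\rho\,\bm Q^{-q/2})^{-z}]$. The minimizer is therefore unique, which proves part 2.

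For $0<r<1$, minimizing $\Theta_r$ is an Uhlmann problem for the sandwiched divergence of order $1/(1-r)$ and the auxiliary operator $K_r\bm\omega K_r^\dagger$. At the level of rates, one could now finish with~\cite[Lemma~3.3]{MFSR}. We need the more precise estimate that follows.

\subsection{The explicit reversal}

Since $\Tr_{X^n}\bm\omega=\bm\eta$,
\begin{equation}
\Tr_{X^n}\hat\rho_n=\sum_{j,j',k}\frac{\min\{t_j,t_{j'}\}}{u_k}\,u_kP_j\Pi_kP_{j'}=\sum_jt_jP_j=\bm\tau .
\end{equation}
Thus $\hat\rho_n\in\cC_n$. Also $\hat\rho_n>0$, because $L_\gamma=I$ for small $\gamma$. Let $\Lambda=\ln(t_j/u_k)$, where the pair $(j,k)$ is drawn with probability $u_k\Tr[P_j\Pi_k]$.

\begin{lem}\label{lem:explicit}
For $0\leq r<1$, $0<\epsilon\leq1$, and $m\in\mathbb R$,
\begin{equation}
\Theta_r(\hat\rho_n)\leq\ln\frac{8e\,\mu}{\epsilon(1-r)},\qquad\mu\coloneqq\mathbb E\,e^{\epsilon|\Lambda-m|}.
\end{equation}
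\end{lem}

\begin{proof}
By~\eqref{eq:theta0}, it suffices to take $r>0$. For a function $g$ on $(0,\infty)$, put $L[g]\coloneqq\sum_{j,k}g(t_j/u_k)P_j\Pi_k$. Direct calculation gives
\begin{equation}
\|L[g]\bm\omega^{1/2}\|_2^2=\Tr\big[L[g]\,\bm\eta\,L[g]^\dagger\big]=\mathbb E\,|g(e^\Lambda)|^2. \label{eq:left}
\end{equation}
If $g(\gamma)=\int_0^\gamma g'$, then $L[g]=\int_0^\infty g'(\gamma)L_\gamma\,d\gamma$. For every vector $v$, the Cauchy--Schwarz inequality gives $\|\bm\omega^{1/2}L[g]^\dagger v\|^2\leq\langle v|\hat\rho_n|v\rangle\int_0^\infty|g'|^2$. Hence
\begin{equation}
\|\hat\rho_n^{-1/2}L[g]\bm\omega^{1/2}\|_\infty^2\leq\int_0^\infty|g'(\gamma)|^2\,d\gamma. \label{eq:right}
\end{equation}

We interpolate between these two estimates, using
\begin{equation}
Z(w)\coloneqq\frac{2+r}{2+w}\,\hat\rho_n^{-w/2}L[g_w]\,\bm\omega^{1/2},\qquad
g_w(\gamma)\coloneqq\gamma^{w/2}e^{-\epsilon(w-r)|\ln\gamma-m|/2}.
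\end{equation}
This family is bounded and holomorphic on the strip. Since $L[g_r]=K_r$, we have $\|Z(r)\|^2_{2/(1-r)}=S_r(\hat\rho_n)$. Note that $(1+r/2)^2\leq e^r$.

On $\operatorname{Re}w=0$, Eq.~\eqref{eq:left} and Jensen's inequality give $\|Z(w)\|_2^2\leq e^r\,\mathbb Ee^{r\epsilon|\Lambda-m|}\leq e^r\mu^r$. On $\operatorname{Re}w=1$, we have $g_w(0+)=0$ and $|w-r|\leq|w|$, so that
\begin{equation}
|g_w'(\gamma)|^2\leq|w|^2\gamma^{-1}e^{-\epsilon(1-r)|\ln\gamma-m|}
\end{equation}
almost everywhere. Equation~\eqref{eq:right} then gives $\|Z(w)\|_\infty^2\leq8e^r/(\epsilon(1-r))$. By~\eqref{eq:three} and $\mu\geq1$, we conclude that $S_r(\hat\rho_n)\leq[8e\mu/(\epsilon(1-r))]^r$.
\end{proof}

The variable $\Lambda$ is distributed as a sum of $n$ independent variables, each confined to an interval of length $\ell$. Take $m=\mathbb E\Lambda$ and $\epsilon=(1+\ell\sqrt n)^{-1}$. Hoeffding's lemma gives $\mu\leq2e^{n\epsilon^2\ell^2/8}\leq2e^{1/8}$. Since $16e^{9/8}<50$, Lemmas~\ref{lem:reduce} and~\ref{lem:explicit} and Eq.~\eqref{eq:excess} prove part 3.

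\section{Proof of Theorem~\ref{thm:main}, part 4}\label{app:second}

\subsection{Supplementary lemma}

The next estimate is used twice. On $BX$ it forces the logarithmic term, and on $B$ it removes that term.

\begin{lem}\label{lem:asym}
Let $H>0$, and let $\nu>0$ be a state with $[\nu,H]\neq0$. Fix $q\in(0,2]$ and $r_0\in(0,1)$. There is a constant $C$ such that
\begin{equation}
-\frac2p\ln\big\|Y^{p/2}\bm H^{p/2}\bm\nu^{q/2}\big\|_{2/(p+q)}\geq\frac12\ln n-C \label{eq:asym}
\end{equation}
for all $n$, all $Y>0$ with $\Tr[Y\bm H]=1$, and all $p>-q$ with $0<|p|\leq r_0$. The same $C$ can be used for all pairs in a neighborhood of $(\nu,q)$.
\end{lem}

\begin{proof}
We construct an operator $T>0$ such that, for $0<r\leq r_0$,
\begin{equation}
\|T^{-r/2}\bm\nu^{q/2}\|_{2/q}\leq C_1^r,\qquad
\|Y^{r/2}\bm H^{r/2}T^{r/2}\|_{2/r}\leq(C_2/\sqrt n)^{r/2}. \label{eq:T}
\end{equation}
These bounds imply~\eqref{eq:asym} with $C=\ln(C_1^2C_2)$. For $p=r$, this is immediate from H\"older's inequality. For $p=-r$, it follows from
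\begin{equation}
1=\|\bm\nu^q\|_{1/q}\leq\|\bm\nu^{q/2}T^{-r/2}\|_{2/q}\,\|T^{r/2}\bm H^{r/2}Y^{r/2}\|_{2/r}\,\|Y^{-r/2}\bm H^{-r/2}\bm\nu^{q/2}\|_{2/(q-r)} .
\end{equation}

For a single-copy Hermitian operator $O$, put $\widehat O\coloneqq n^{-1/2}\sum_{i=1}^n(O^{(i)}-\Tr[\nu O])$. Let $(O_a)_a$ be a Hilbert--Schmidt orthonormal basis of the Hermitian operators, and define
\begin{equation}
T^{-1}\coloneqq I+\sum_a\widehat O_a^2+\sum_{a,b}\widehat O_a\widehat O_b^2\widehat O_a .
\end{equation}
Expanding $O$ in this basis and applying the Cauchy--Schwarz inequality gives
\begin{equation}
\|\widehat O^{\,k}T^{1/2}\|_\infty\leq1\qquad(k=0,1,2,\quad\|O\|_2=1). \label{eq:control}
\end{equation}

\emph{First bound in~\eqref{eq:T}.} For $u,v\in\mathbb C$, let
\begin{equation}
\phi(u,v)\coloneqq\big\|e^{u(O_b-\Tr[\nu O_b])}e^{v(O_a-\Tr[\nu O_a])}\nu^{q/2}\big\|_{2/q}.
\end{equation}
The matrix inside the norm is invertible, so $\phi$ is smooth. We have $\phi(0,0)=1$. The derivative of $\|e^{uO}\nu^{q/2}\|_{2/q}$ at zero is the map $u\mapsto\operatorname{Re}(u)\Tr[\nu O]$, so the gradient of $\phi$ vanishes at the origin. Thus $\phi\leq1+c(|u|^2+|v|^2)$ for $|u|,|v|\leq1$, with $c$ independent of $a,b$. On this polydisc,
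\begin{equation}
\big\|e^{u\widehat O_b}e^{v\widehat O_a}\bm\nu^{q/2}\big\|_{2/q}=\phi(u/\sqrt n,v/\sqrt n)^n\leq e^{2c}.
\end{equation}
Since $2/q\geq1$, Cauchy's estimates bound both $\|\widehat O_a\bm\nu^{q/2}\|_{2/q}$ and $\|\widehat O_b\widehat O_a\bm\nu^{q/2}\|_{2/q}$ by $e^{2c}$. The matrix $T^{-1/2}\bm\nu^{q/2}$ has the same singular values as the block column with entries $\bm\nu^{q/2}$, $\widehat O_a\bm\nu^{q/2}$, and $\widehat O_b\widehat O_a\bm\nu^{q/2}$. The triangle inequality therefore gives $\|T^{-1/2}\bm\nu^{q/2}\|_{2/q}\leq C_1$, uniformly in $n$. Applying~\eqref{eq:three} to $T^{-w/2}\bm\nu^{q/2}$ proves the first bound.

\emph{Second bound in~\eqref{eq:T}.} Put $U_t=\bm H^{it/2}$ and $\nu_t=H^{it/2}\nu H^{-it/2}$. For $r\leq r_0$, we have $b_r(t)\leq b(t)\coloneqq c_0e^{-\pi|t|}$, with $c_0$ depending only on $r_0$. By~\eqref{eq:SBT}, Jensen's inequality, and $\Tr[Y\bm H]=1$, it suffices to show that
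\begin{equation}
\Big\|\int b(t)\,U_tTU_t^\dagger\,dt\Big\|_\infty\leq C_2/\sqrt n. \label{eq:avg}
\end{equation}
We use an almost-orthogonality argument of Cotlar--Stein type. Let $x=\sqrt n\,\|\nu_t-\nu\|_2$. If $x>0$, put $O=(\nu_t-\nu)/\|\nu_t-\nu\|_2$ and $P=H^{-it/2}OH^{it/2}$. Then $\widehat OU_t-U_t\widehat P=xU_t$. Using this identity twice gives
\begin{equation}
x^2U_t=\widehat O^2U_t-2\widehat OU_t\widehat P+U_t\widehat P^2 .
\end{equation}
By~\eqref{eq:control}, $\|T^{1/2}U_tT^{1/2}\|_\infty\leq\min\{1,4/x^2\}\leq5/(1+x^2)$, and the final bound also holds for $x=0$.

The operator in~\eqref{eq:avg} equals $\mathsf M\mathsf M^\dagger$, where $\mathsf Mg=\int b(t)U_tT^{1/2}g(t)\,dt$ acts on vector-valued functions in $L^2(b\,dt)$. The kernel of $\mathsf M^\dagger\mathsf M$ is $T^{1/2}U_{s-t}T^{1/2}$. Schur's test thus bounds the norm in~\eqref{eq:avg} by
\begin{equation}
\sup_t\int\frac{5\,b(s)\,ds}{1+n\|\nu_s-\nu_t\|_2^2}. \label{eq:schur}
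\end{equation}
Because $[\nu,H]\neq0$, the curve $\nu_t$ has nonzero derivative at $t=0$. So there are $\delta,\lambda>0$ such that $\|\nu_s-\nu_{s'}\|_2=\|\nu_{s-s'}-\nu\|_2\geq2\lambda|s-s'|$ whenever $|s-s'|\leq\delta$. Fix $t$, and let $s_j$ minimize $\|\nu_s-\nu_t\|_2$ over $I_j=[j\delta,(j+1)\delta]$. For $s\in I_j$, the triangle inequality gives
\begin{equation}
\|\nu_s-\nu_t\|_2\geq\tfrac12\|\nu_s-\nu_{s_j}\|_2\geq\lambda|s-s_j| .
\end{equation}
Hence~\eqref{eq:schur} is at most $\frac{5\pi}{\lambda\sqrt n}\sum_{j\in\mathbb Z}\max_{I_j}b$. The sum is finite, which proves~\eqref{eq:avg}.

By smoothness, $c$, $\delta$, and $\lambda$ can be held fixed on a neighborhood of $(\nu,q)$. This gives the last assertion.
\end{proof}

\subsection{The case $[A^\star,\tau]=0$}

For $\alpha\neq0$ we have $(\Phi\eta)^p=\tau^{p/2}G\tau^{p/2}$, and for $\alpha=0$ we have $\ln\eta=\ln\tau+A^\star$. In either case, $[A^\star,\tau]=0$ if and only if $[\eta,\tau]=0$.

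Assume that these commutators vanish. Then $U=I$, and $H\coloneqq\eta\tau^{-1}$ is a positive multiple of $e^{(1-\alpha)A^\star}$. Since $\omega^q$ is a multiple of $G^{-1/2}Q^qG^{-1/2}$, we have $[\omega,H]=0$ if and only if $[Q,A^\star]=0$. Moreover, $K_{-s}=\bm H^{s/2}$, and $\Tr[\rho\bm H]=1$ for every $\rho\in\cC_n$.

If $[\omega,H]=0$, then $\rho=(\omega H^{-1})^{\otimes n}$ lies in $\cC_n$ and satisfies $\Delta(\rho)=0$. Thus $J_n=nE$.

If $[\omega,H]\neq0$, apply Lemma~\ref{lem:asym} on $BX$ with $\nu=\omega$ and $Y=\rho$. It gives $\Delta(\rho)\geq\frac12\ln n-C$ for every positive definite $\rho\in\cC_n$. When $\alpha=0$, we use the lemma with $(p,q)=(-r,1)$ and let $r\downarrow0$ in~\eqref{eq:theta0}. Singular $\rho$ are covered by continuity when $\alpha>0$, and they have $J=+\infty$ otherwise. Part 3 supplies the matching upper bound.

\subsection{The case $[A^\star,\tau]\neq0$}

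Put $r=|p|\in[0,1)$. By Lemma~\ref{lem:reduce}, it suffices to find, for large $n$, a positive definite $\rho\in\cC_n$ with $\Theta_r(\rho)\leq O(1)$. Let $\xi\coloneqq K_r\bm\omega K_r^\dagger$, so that
\begin{equation}
S_r(\rho)=\|\xi^{1/2}\rho^{-r}\xi^{1/2}\|_{1/(1-r)}.
\end{equation}
The functions $x^{-r}$ and $-\ln x$ are operator convex and operator decreasing. Hence, on all $\rho>0$, the function $\Theta_r$ is nonincreasing and has convex sublevel sets. It also satisfies $\Theta_r(\rho/2)=\Theta_r(\rho)+\ln2$.

\emph{Step 1: one linear constraint suffices.} As in~\cite{FFF}, we dualize the marginal constraint. We will find a constant $C'$, independent of $n$, with the following property:
\begin{equation}
\begin{gathered}
\text{for every $Y>0$ on $B^n$ with $\Tr[Y\bm\tau]=1$,}\\
\text{there is $\rho>0$ with $\Tr[Y\rho]\leq1$ and $\Theta_r(\rho)\leq C'$.}
\end{gathered}\label{eq:claim}
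\end{equation}
Assume this for now. We claim that some $\rho>0$ with $\Theta_r(\rho)\leq C'$ satisfies $\Tr_{X^n}\rho<2\bm\tau$. If not, separate the convex set of the marginals of such $\rho$ from the open convex set $\{Z:Z<2\bm\tau\}$. This gives $Y_0\geq0$ with $\Tr[Y_0\bm\tau]=1$ and $\Tr[Y_0\rho]\geq2$ whenever $\Theta_r(\rho)\leq C'$. The operator $Y=\frac34Y_0+\frac14I$ then contradicts~\eqref{eq:claim}. With $\rho$ as claimed, the state
\begin{equation}
\tfrac12\rho+\big(\bm\tau-\tfrac12\Tr_{X^n}\rho\big)\otimes I_{X^n}/\dim X^n
\end{equation}
lies in $\cC_n$ and has $\Theta_r\leq C'+\ln2$. It remains to prove~\eqref{eq:claim}. All constants below are independent of $Y$ and $n$.

\emph{Step 2: moments of $Y$.} We have $\Tr_{X^n}\xi=\zeta^{\otimes n}$, where $\zeta=\tau^{r/2}\eta^{1-r}\tau^{r/2}$. For $s$ near $r$, define a number $\varphi(s)$ and a state $\eta_s$ by
\begin{equation}
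\tau^{-s/2}\zeta\tau^{-s/2}=e^{\varphi(s)}\eta_s^{1-s}.
\end{equation}
Both are smooth in $s$, with $\varphi(r)=0$ and $\eta_r=\eta$. Since $[\eta,\tau]\neq0$, Lemma~\ref{lem:asym} applies on $B$ with $H=\tau$, $\nu=\eta_s$, and parameters $(s,1-s)$. For all $s>0$ in a fixed neighborhood of $r$, it gives
\begin{equation}
\Tr[Y^s\xi]=e^{n\varphi(s)}\big\|Y^{s/2}\bm\tau^{s/2}\bm\eta_s^{(1-s)/2}\big\|_2^2\leq e^{n\varphi(s)+Cs}\,n^{-s/2}. \label{eq:moment}
\end{equation}
Set $\epsilon=n^{-1/2}$ and $m=n\varphi'(r)$. Taylor's theorem gives $n\varphi(r\pm\epsilon)=\pm\epsilon m+O(1)$.

\emph{Step 3: construction of $\rho$.} We pinch with respect to logarithmic bins of the spectrum of $Y$, a standard device in one-shot analysis~\cite{TH}. For $k\in\mathbb Z$, let $N_k$ be the spectral projection of $\ln Y$ for the interval $(m+k-1,m+k]$. Keep only those $k$ with $N_k\neq0$, and define
\begin{equation}
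a_k\coloneqq\Tr[N_k\xi],\qquad w_k\coloneqq\frac\epsilon3e^{-\epsilon|k|},\qquad
\rho\coloneqq\sum_k\frac{w_ke^{-m-k}}{a_k}\,N_k\xi N_k .
\end{equation}
Then $\rho>0$ and $\Tr[Y\rho]\leq\sum_kw_k\leq1$.

Suppose that $r>0$ and that $n$ is large enough for $0<r\pm\epsilon<1$. With inverses taken on the support, $\xi^{1/2}(N_k\xi N_k)^{-r}\xi^{1/2}$ has the same nonzero eigenvalues as $(N_k\xi N_k)^{1-r}$. Its $1/(1-r)$-norm is therefore $a_k^{1-r}$. The triangle inequality and $e^{r\epsilon|k|}\leq e^{\epsilon k}+e^{-\epsilon k}$ give
\begin{equation}
S_r(\rho)\leq\sum_kw_k^{-r}e^{r(m+k)}a_k\leq e\,(3\sqrt n)^r\sum_\pm e^{\mp\epsilon m}\Tr[Y^{r\pm\epsilon}\xi].
\end{equation}
By~\eqref{eq:moment} and $n^{\epsilon/2}=O(1)$, the right-hand side is bounded. This proves~\eqref{eq:claim} for $r>0$.

Suppose that $r=0$. Then $\xi=\bm\omega$, $\sum_ka_k=1$, and $m=nD(\eta\|\tau)$. The Cauchy--Schwarz inequality gives $\xi\leq\bar\xi\coloneqq\sum_kN_k\xi N_k/a_k$, and so $\ln\xi\leq\ln\bar\xi$. Since $\ln\rho=\ln\bar\xi+\sum_k(\ln w_k-m-k)N_k$,
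\begin{equation}
\Theta_0(\rho)\leq\ln(3\sqrt n)+\sum_ka_k(k+\epsilon|k|)\leq\ln(3\sqrt n)+(1-\epsilon)\sum_ka_kk+2\sum_ka_ke^{\epsilon k}.
\end{equation}
The last sum is at most $e^{1-\epsilon m}\Tr[Y^\epsilon\xi]$, which is bounded by~\eqref{eq:moment}. Both sides of~\eqref{eq:moment} equal one at $s=0$. Comparing their derivatives there gives $\Tr[\xi\ln Y]\leq m+C-\frac12\ln n$, and hence $\sum_ka_kk\leq C+1-\frac12\ln n$. It follows that $\Theta_0(\rho)\leq\frac\epsilon2\ln n+O(1)=O(1)$. This proves~\eqref{eq:claim} and completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Corollary~\ref{cor:singular}}\label{app:singular}

First let $Q>0$ and $p<1$. In Lemma~\ref{lem:explicit}, choose $m=0$ and $\epsilon=1/n$. Then
\begin{equation}
\mu\leq\Tr[\bm\eta^{1-\epsilon}\bm\tau^\epsilon]+\Tr[\bm\eta^{1+\epsilon}\bm\tau^{-\epsilon}]\leq1+\|\tau^{-1}\|_\infty .
\end{equation}
Together with Lemma~\ref{lem:reduce}, and with part 2 of Theorem~\ref{thm:main} when $p=1$, this gives
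\begin{equation}
(cn)^{-\alpha}\Phi^n\leq\max_{\rho\in\cC_n}\cF(\rho\|\bm Q)\leq\Phi^n, \label{eq:uniform}
\end{equation}
where $c$ depends only on $\tau$ and $p$.

Optimizing over the scale of $G$ shows that $\Phi=\inf_A(\Tr V_A)^\alpha(\Tr W_A)^{1-\alpha}$. All three terms in~\eqref{eq:uniform} are therefore homogeneous of degree $n(1-\alpha)$ in $Q$. So~\eqref{eq:uniform} holds for $Q+\delta I$, for any state $Q$ and any $\delta>0$. As $\delta\downarrow0$, the middle term converges to its value at $Q$ by continuity and compactness. So does $\Phi$, because $f$ decreases pointwise to its value at $\delta=0$. Thus~\eqref{eq:uniform} holds for every state $Q$.

If $Q$ is pure, then $\Tr W_A=(\Tr[\sigma G^{-1}])^{1/q}$. Put $Z=\tau^{p/2}G\tau^{p/2}$ and $M=\tau^{p/2}\sigma\tau^{p/2}$. Then
\begin{equation}
\Phi^{1/z}=\inf_{Z>0}\|Z\|_{1/p}\Tr[MZ^{-1}]=\|M\|_{1/(1+p)} .
\end{equation}
The lower bound in the last step is H\"older's inequality for $M^{1/2}=(M^{1/2}Z^{-1/2})Z^{1/2}$. It is approached by $Z=(M+\delta I)^{p/(1+p)}$ as $\delta\downarrow0$.

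\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

\subsection{Properties of $\psi$}

At $z=1$, the function in~\eqref{eq:fconvex} is smooth in $(\alpha,G)$ and has a positive definite Hessian in $G$. By the implicit function theorem and uniqueness of the stationary point, $\psi$ is smooth on $(0,1)$.

We next obtain one sequence of reversals that is asymptotically optimal for all orders, by mixing as in~\cite[Lemma~18]{HF}. Enumerate the rationals in $(0,1)$ as $\alpha_1,\alpha_2,\ldots$. Let $\rho_n=\sum_j2^{-j}\hat\rho_n^{(j)}\in\cC_n$, where $\hat\rho_n^{(j)}$ is the state in~\eqref{eq:reversals} for the parameters $(\alpha_j,1)$. By~\eqref{eq:finite} and operator monotonicity of $x^\alpha$,
\begin{equation}
\psi_n(\alpha)\coloneqq\tfrac1n\ln\Tr[\rho_n^\alpha\bm Q^{1-\alpha}]\longrightarrow\psi(\alpha) \label{eq:psin}
\end{equation}
for rational $\alpha$. Each $\psi_n$ is convex and $\psi$ is continuous. Hence~\eqref{eq:psin} holds throughout $(0,1)$, and $\psi$ is convex.

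Petz divergences of order below one are at most the relative entropy. Together with data processing and Theorem~\ref{thm:main}, this gives
\begin{equation}
D_{1-\alpha,1}(\sigma\|\tau)\leq-\frac{\psi(\alpha)}{\alpha}\leq E_0,\qquad-\frac{\psi(\alpha)}{1-\alpha}\leq E_1 .
\end{equation}
For every fixed $A$, we also have $-\psi(\alpha)\geq1-\Phi\geq1-f(A)$. As $\alpha\uparrow1$,
\begin{equation}
\Tr V_A=1+(1-\alpha)\Tr[A\tau]+O((1-\alpha)^2),
\end{equation}
and $W_A\to e^{\ln Q-A}$ by the Lie--Trotter formula. Thus $(1-f(A))/(1-\alpha)\to1-\Tr[A\tau]-\Tr e^{\ln Q-A}$. Optimizing over $A$ shows that $-\psi(\alpha)/(1-\alpha)\to E_1$. By convexity, these limits imply
\begin{equation}
\psi(0+)=\psi(1-)=0,\qquad\psi'(0+)=-E_0,\qquad\psi'(1-)=E_1. \label{eq:ends}
\end{equation}
In particular, $0\leq h\leq E_1$ and $\sup_{R>0}h(R)=E_1$. Being finite and convex, $h$ is continuous on $(0,\infty)$.

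\subsection{Bounds on a weighted error}

For $c\in\mathbb R$, let $P_n(c)\coloneqq\min_T\{e_{\rm r}(T)+e^{nc}e_{\rm f}(T)\}$. Consider positive semidefinite operators with spectral decompositions $M=\sum_ia_i|u_i\rangle\!\langle u_i|$ and $N=\sum_jb_j|v_j\rangle\!\langle v_j|$. The inequalities of Nussbaum and Szko\l a~\cite{NS} and of Audenaert \emph{et al.}~\cite{Aud} state that
\begin{equation}
\frac12\sum_{i,j}\min\{a_i,b_j\}|\langle u_i|v_j\rangle|^2\leq\min_{0\leq T\leq I}\Tr[(I-T)M+TN]\leq\Tr[M^\alpha N^{1-\alpha}]. \label{eq:NSA}
\end{equation}
The minimax theorem, the upper bound in~\eqref{eq:NSA}, and~\eqref{eq:finite} give
\begin{equation}
P_n(c)\leq e^{n[\psi(\alpha)+(1-\alpha)c]}. \label{eq:Pup}
\end{equation}

For a lower bound, take $c=\psi'(\alpha)$. Let $a_i,u_i$ and $b_j,v_j$ now refer to $\rho_n$ and $\bm Q$. Draw $(i,j)$ with probability $a_i^\alpha b_j^{1-\alpha}|\langle u_i|v_j\rangle|^2e^{-n\psi_n(\alpha)}$, and put $Z_n=\frac1n\ln(a_i/b_j)$. For small $|t|$,
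\begin{equation}
\tfrac1n\ln\mathbb Ee^{ntZ_n}=\psi_n(\alpha+t)-\psi_n(\alpha)\longrightarrow\psi(\alpha+t)-\psi(\alpha).
\end{equation}
Markov's inequality and differentiability of $\psi$ show that $Z_n\to c$ in probability. The lower bound in~\eqref{eq:NSA}, applied to $\rho_n$ and $e^{nc}\bm Q$, gives
\begin{equation}
P_n(c)\geq\tfrac12e^{n[\psi_n(\alpha)+(1-\alpha)c]}\ \mathbb Ee^{-n|Z_n-c|}.
\end{equation}
Combining this with~\eqref{eq:Pup}, we obtain
\begin{equation}
\lim_{n\to\infty}-\tfrac1n\ln P_n(\psi'(\alpha))=R_\alpha\coloneqq-\psi(\alpha)-(1-\alpha)\psi'(\alpha). \label{eq:Pexact}
\end{equation}

\subsection{The three exponents}

In~\eqref{eq:Pup}, choose $c$ so that $\psi(\alpha)+(1-\alpha)c=-R$. The optimal test then has $e_{\rm r}\leq e^{-nR}$ and $e_{\rm f}\leq e^{-n(R+c)}$, where $R+c=(-\psi(\alpha)-\alpha R)/(1-\alpha)$. This proves achievability in~\eqref{eq:hoeff}.

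Conversely, whenever $R_\alpha<R$, Eq.~\eqref{eq:Pexact} implies
\begin{equation}
\limsup_{n\to\infty}-\tfrac1n\ln\beta_n(e^{-nR})\leq\alpha\psi'(\alpha)-\psi(\alpha)=\frac{-\psi(\alpha)-\alpha R_\alpha}{1-\alpha}. \label{eq:conv}
\end{equation}
By~\eqref{eq:ends}, the continuous function $R_\alpha$ tends to $E_0$ as $\alpha\downarrow0$ and to zero as $\alpha\uparrow1$. If $0<R\leq E_0$, bound the right-hand side of~\eqref{eq:conv} by $h(R_\alpha)$ and let $R_\alpha\uparrow R$. If $R>E_0$, let $\alpha\downarrow0$, so that the right-hand side tends to $0\leq h(R)$. This proves~\eqref{eq:hoeff}.

If $\tau=\sigma$, then $\bm Q\in\cC_n$, and both sides of~\eqref{eq:chern} vanish. Otherwise $E_0>0$ and $E_1\geq D(\tau\|\sigma)>0$. By~\eqref{eq:ends}, $\psi'$ then vanishes at some $\alpha\in(0,1)$, and~\eqref{eq:Pexact} at that point is~\eqref{eq:chern}.

Finally, letting $R\downarrow0$ in~\eqref{eq:hoeff} shows that the exponent $E_1$ is achievable in~\eqref{eq:stein}. For the converse, let $\rho^\star$ be the optimizer at $\alpha=1$. Every feasible test accepts $(\rho^\star)^{\otimes n}$ with probability at least $1-\varepsilon$. By the strong converse to the quantum Stein lemma~\cite{ON}, its probability of accepting $Q^{\otimes n}$ is at least $e^{-nD(\rho^\star\|Q)-o(n)}=e^{-nE_1-o(n)}$. This proves~\eqref{eq:stein}.

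\end{document}
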